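# THE WORST-CASE CRITICAL SAMPLING INTERVAL OF FEDERATED LEARNING IN STREAMING SUBSPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Learning in Streaming Subspace (`FLSS`) sends a full update once every $s$ rounds and a projection in between, dividing communication by about $s$. Its analysis assumes that the expected update already lies in the subspace, and so places no limit on $s$. This paper drops that assumption and finds the worst-case limit. We consider $L$-smooth strongly convex clients with exact gradients, full participation, $\tau\ge2$ local steps and a constant step size $\eta\le 1/(L(\tau+1))$.

As $\eta L\tau\to0$, convergence to the FedAvg fixed point for all subspace sequences first fails at $s=(1+o(1))\,16\tan^2(\frac{\pi}{2\tau})/(\eta L)^2$. At this scale, suitably chosen subspaces cause exponential divergence on two clients with a common minimizer. The streaming SVD rule of `FLSS` fails to converge at the same threshold, for odd ranks, attenuation close to one and a suitable initial state. For a given condition number $\kappa$, the worst-case convergence condition is $\eta L\tau\lesssim\max\{s^{-1/2},\kappa^{-1}\}$, which is sharp up to absolute constants.

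## 1 INTRODUCTION

Federated learning has two common ways to save communication. Clients can take several local steps before they communicate, as in FedAvg McMahan et al. (2017), and they can compress what they send. The paper *Federated Learning in Streaming Subspace* combines the two. It tracks a subspace of past global updates, refreshes it every $s$ rounds, and otherwise transmits only projection coefficients. Its default $s=5$ saves about 80%.

That paper's convergence theory rests on its Assumption 3.4.4, that projection preserves the expected global update. A later version Zhang et al. (2026) keeps this assumption. Read round by round with exact gradients and full participation, it says that projection changes nothing. This leaves two questions: ❶ does `FLSS` converge without the assumption, and ❷ how large can $s$ be?

With one local step, a projected update still decreases the loss, so every $s$ is safe. With several local steps, the update need not be the gradient of any function. We show that projected rounds can then carry the model around a loop that gains more than the full rounds dissipate.

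All results concern smooth strongly convex clients, exact gradients, full participation, $\tau\ge2$ and constant $\eta\le1/(L(\tau+1))$. Our contributions are as follows:

- We prove linear convergence to the FedAvg fixed point for **arbitrary** subspaces, under an explicit condition on $(s,\eta L,\tau)$. The condition does not involve dimension, heterogeneity or condition number, and it covers $s=5$.
- We construct divergent examples, with adversarial subspaces, that match this condition as $\eta L\tau\to0$, **including its leading constant**. Up to constants, we also determine the joint worst-case boundary in $s$ and $\kappa$.
- We show that the streaming SVD rule attains the same threshold, for every odd rank, attenuation near one and a suitable initial state. A fixed attenuation below one instead extends the guaranteed range of $s$ from order $(\eta L\tau)^{-2}$ to order $(\eta L\tau)^{-3}$.

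## 2 RELATED WORK

**Federated Learning.** Deterministic FedAvg is a contraction on strongly convex clients Malinovskiy et al. (2020). For quadratics it is gradient descent on a surrogate loss Charles & Konečný (2021). Charles & Rush (2022) showed that its update field can be non-conservative, and gave periodic orbits for non-convex clients. Our examples are strongly convex, so FedAvg converges on them and the failure comes from projection.

**Training in a Subspace.** LBGM Azam et al. (2021) recycles earlier update directions. Recent federated analyses obtain convergence with random subspaces He et al. (2026); Zhu et al. (2026). He et al. (2024) showed that gradient noise can prevent convergence with SVD-selected subspaces. Our orbits are noiseless. For monotone operators, variable-metric and block methods have guarantees under nearly monotone metrics Combettes & Vũ (2014) or random blocks Combettes & Pesquet (2015). Neither condition holds here.

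**Proof Techniques.** Our convergence proof adapts angle-bounded operators Brézis & Browder (1975), the multipliers of Zames & Falb (1968), and the Hilbert-transform argument of Kaplan (1966). Our examples use the interpolation theorem of Taylor et al. (2017). Goujaud et al. (2023) earlier used rotating cycles and interpolation to show non-acceleration of heavy ball.

## 3 METHODOLOGY

### 3.1 PROBLEM STATEMENT

An *instance* consists of $L$-smooth, $\mu$-strongly convex losses $F_1,\dots,F_N$ on $\mathbb R^D$, with $\mu>0$. Throughout, $\tau\ge2$ and $0<\eta\le1/(L(\tau+1))$. Write

$$\alpha=\eta L,\quad a=\alpha\tau,\quad b=\frac{2a}{2+\alpha(\tau-1)}\le\min\{a,\tfrac23\},\quad \kappa=\frac L\mu,\quad m=1-(1-\eta\mu)^\tau .$$

The FedAvg map and the global update are

$$\Phi=\frac1N\sum_k(I-\eta\nabla F_k)^{\tau},\qquad g(w)=\Phi(w)-w,$$

where the power denotes composition. The map $\Phi$ is a $(1-m)$-contraction. Its fixed point $\bar w$ may differ from the minimizer of the average loss, but in all our examples both are $0$.

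### 3.2 STREAMING SUBSPACE

Projection commutes with averaging. Period $n$ of `FLSS` therefore starts at $w_0=p_n$ and runs

$$w_1=w_0+g(w_0),\qquad w_{j+1}=w_j+\Pi_n g(w_j)\quad(1\le j<s),\qquad p_{n+1}=w_s, \tag{1}$$

where $\Pi_n$ is an orthogonal projector.

The *streaming rule* is Algorithm 2 of the `FLSS` paper, with rank $R$ and attenuation $\lambda$. In terms of its matrix $\mathbf S=\mathbf P\boldsymbol\Sigma^2\mathbf P^{\mathsf T}$, it reads

$$\mathbf S_n=\big[\lambda^2\mathbf S_{n-1}+g(p_n)g(p_n)^{\mathsf T}\big]_R,\qquad \operatorname{range}\Pi_n=\operatorname{range}\mathbf S_n, \tag{2}$$

where $[\cdot]_R$ keeps the top $R$ eigenpairs. The *initial state* $(p_0,\mathbf S_{-1})$ is what the warm-up passes to the main loop. We treat it as arbitrary (see Appendix C).

### 3.3 THEORETICAL ANALYSIS

For $0<\beta\le\alpha$, let $\theta_\beta\in(0,\pi/2)$ be the unique solution of

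$$\tau\arctan\Big(\frac{\beta}{2-\beta}\cot\theta_\beta\Big)=\frac\pi2+\theta_\beta . \tag{3}$$

Put $\theta=\theta_\alpha$ and $\gamma=\tan\theta$. This angle measures how far $g$ can be from a gradient field, and $\gamma\asymp a$. With $H_n=\sum_{j\le n}1/j$, define

$$\chi_s=1-\frac b2-\gamma\left(\frac{1+\sqrt s}{2}+\frac1\pi\Big(b+\frac{H_{s-1}}{2-b}\Big)\right).$$

In this section, $c$ and $C$ denote positive absolute constants.

**Theorem 3.3.1 (Convergence).** *Suppose that (i) $\chi:=\chi_s>0$, or (ii) $a\le c/\kappa$, in which case put $\chi=1/2$. For every instance and every sequence of projectors, the iterates (1) converge to $\bar w$, and*

$$\|p_n-\bar w\|^2\le\frac{2}{\chi m^3}\Big(1-\frac{\chi m}{2}\Big)^n\|p_0-\bar w\|^2 .$$

*Condition (i) holds whenever $a\le c/\sqrt s$. The proof is in Appendix A.4.*

The order $m$ of the rate is optimal for arbitrary projectors. On $F_k=\frac\mu2\|w\|^2$, a subspace orthogonal to $p_0$ gives $p_n=(1-m)^np_0$.

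**Theorem 3.3.2 (Divergence).** *If $s>\cot^2(\theta/2)$, there are two clients on $\mathbb R^{10}$ with a common minimizer and some $\mu>0$, a starting point, and rank-one projectors such that $\|p_n\|$ grows exponentially. The proof is in Appendix B.3.*

**Theorem 3.3.3 (The streaming rule).** *Let $R$ be odd.*

*(a) If $s>\cot^2(\theta/2)$, then for every $\lambda<1$ sufficiently close to $1$ there are a two-client instance and an initial state for which (1)–(2) keeps $\|p_n-\bar w\|$ at a positive constant.*

*(b) There is $s_0=s_0(\alpha,\tau)$ such that, for $\lambda=1$ and every $s\ge s_0$, (1)–(2) diverges exponentially from some initial state on two clients with a common minimizer.*

*The proof is in Appendix B.4.*

Let $s^*$ be the least interval at which (1) fails to converge to $\bar w$ for some instance, starting point and sequence of projectors, with $\mu>0$ unrestricted.

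**Corollary 3.3.1 (Critical interval).** *Uniformly in $\tau\ge2$,*

$$s^*=\Big(1+O\big(a\log\tfrac2a\big)\Big)\,\frac{16\tan^2\frac{\pi}{2\tau}}{(\eta L)^2}. \tag{4}$$

*The same holds if the projectors must come from (2) with a fixed odd rank, where $\lambda$ and the initial state are arbitrary.*

*Proof.* For $s\le4/\gamma^2$ we have $\chi_s=1-\gamma\sqrt s/2-O(a\log\frac2a)$. Also $\cot^2(\theta/2)=(1+O(a^2))\,4/\gamma^2$. Apply Theorems 3.3.1 and 3.3.3(a), and the expansion of $\gamma$ in Lemma A.2.1. ∎

These examples let $\kappa$ be large. The next theorem fixes it.

**Theorem 3.3.4 (Given condition number).** *Suppose that $a\ge C\max\{s^{-1/2},\kappa^{-1}\}$. There is a two-client instance with the given $L$ and $\mu$ on which (1)–(2) with $R=1$ behaves as follows.*

*(a) For some $\lambda\in(0,1)$ and some initial state, $\|p_n-\bar w\|$ is a positive constant.*

*(b) For $\lambda=1$, there are initial states with $p_0$ arbitrarily close to $\bar w$ from which the iterates leave a fixed neighborhood of $\bar w$.*

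*The proof is in Appendix B.5.*

Theorems 3.3.1 and 3.3.4 thus place the worst-case boundary at $\eta L\tau\asymp\max\{s^{-1/2},\kappa^{-1}\}$. Stronger attenuation gives a better guarantee.

**Proposition 3.3.1 (Effect of attenuation).** *If $s\le c(1-\lambda^2)a^{-3}$, then (1)–(2) converges to $\bar w$ for every instance, rank and initial state. The proof is in Appendix A.5.*

**Communication overhead.** The average upload has $(D+(s-1)R)/s$ entries. By (4), a guarantee for all instances and subspaces limits the compression ratio to about $64/a^2$ when $\tau=2$, and about $4\pi^2/a^2$ when $\tau$ is large, as $a\to0$.

## 4 THE DEFAULT SETTING

We run no experiments, but the bounds are explicit enough to evaluate.

**The default interval is safe.** For $s\le5$, the bounds $b\le2/3$ and $\gamma<0.273$ (Lemma A.2.1) give

$$\chi_s\ge\tfrac23-0.273\,(1.619+0.710)>0.03 .$$

In our setting, the 80% saving therefore needs no assumption on the subspace.

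**An interval of 142 is not.** Take the largest allowed step, $\alpha=1/(\tau+1)$. For a fixed angle, the left side of (3) is $\tau\arctan\frac{\cot\theta}{2\tau+1}$, which increases with $\tau$. Hence $\theta$ increases with $\tau$. At $\tau=2$, Eq. (3) gives $\sin\theta=1/6$, so

$$\cot^2(\theta/2)\le(6+\sqrt{35})^2<142 .$$

At this step size, Theorems 3.3.2 and 3.3.3(a) apply to every $s\ge142$ and $\tau\ge2$.

## 5 CONCLUSION

In the worst case, local training and subspace compression cannot be increased independently. With no bound on the condition number, the safe compression ratio scales as $(\eta L\tau)^{-2}$, with the leading constant in (4). The cause is the rotation that local steps introduce, and the streaming rule can sustain this rotation by itself.

## A CONVERGENCE OF FLSS

### A.1 NOTATION

Let $E$ be the $\tau\times\tau$ matrix with ones strictly below the diagonal and zeros elsewhere. Write $T_\beta=\beta^{-1}I+E=Q+K$, where $K$ is skew-symmetric and

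$$Q=(\beta^{-1}-\tfrac12)I+\tfrac12\mathbf 1\mathbf 1^{\mathsf T}\succeq I/(2\beta).$$

In period $n$, put $v_j=w_{j+1}-w_j$ and

$$X_n=\|v_0\|^2=\|g(p_n)\|^2,\qquad Y_n=\sum_{j=1}^{s-1}\|v_j\|^2,\qquad W_n=X_n+Y_n .$$

### A.2 KEY LEMMAS

**Lemma A.2.1 (Angle).** *We have $\|Q^{-1/2}KQ^{-1/2}\|=\tan\theta_\beta$, and*

$$\tfrac{\beta\tau}7\le\tan\theta_\beta<\min\{\tfrac{\beta\tau}2,\,0.273\},\qquad \tan\theta_\beta=(1+O(\beta\tau))\tfrac\beta2\cot\tfrac\pi{2\tau}.$$

*There is $\xi\in\mathbb C^\tau$ such that $t=T_\beta\xi$ satisfies $t^*\xi=e^{\mathrm i\theta_\beta}$, $|\xi_i|^2\le2\beta/\tau$ and $|t_i|^2\le8/(\beta\tau)$.*

**Lemma A.2.2 (Approximate potential).** *There are a continuous function $\Psi$, a map $d$ into a Euclidean space with norm $|\cdot|$, and an antisymmetric bilinear form $[\cdot,\cdot]$ with the following properties. We have $d(\bar w)=0$ and $|[u,u']|\le\gamma|u||u'|$. For all $w,w'$, writing $d=d(w)$ and $d'=d(w')$,*

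$$\Psi(w')-\Psi(w)+[d,d']\ge-\langle g(w),w'-w\rangle+\tfrac12|d'-d|^2, \tag{5}$$

$$b^{-1}\|g(w)-g(w')\|^2\le|d-d'|^2\le\langle g(w)-g(w'),w'-w\rangle . \tag{6}$$

*In particular, $g$ is $b$-Lipschitz and $d$ is Lipschitz.*

**Lemma A.2.3 (One period).** *Let $(\bar s,\mathcal L)$ be either $(s,\ b+\frac{H_{s-1}}{2-b})$ or $(1+4J,\ b+\frac{4H_J}{2-b})$, where $J=\lceil1/m\rceil$. Then*

$$\|p_{n+1}-p_n\|\le\sqrt{X_n}+\sqrt{(\bar s-1)Y_n}, \tag{7}$$

$$\Psi(p_n)-\Psi(p_{n+1})+[d(p_{n+1}),d(p_n)]\ge\Big(1-\frac b2-\frac{\gamma\mathcal L}\pi\Big)W_n . \tag{8}$$

**Lemma A.2.4 (Circulation).** *If a sequence $(p_n)_{n\in\mathbb Z}$ tends to $\bar w$ geometrically at both ends, then*

$$\sum_n[d(p_{n+1}),d(p_n)]\le\gamma\Big(\sum_n\|g(p_n)\|^2\Big)^{1/2}\Big(\sum_n\|p_{n+1}-p_n\|^2\Big)^{1/2}.$$

### A.3 PROOFS OF THE LEMMAS

**Proof of Lemma A.2.1.** Let $\vartheta\in(0,\pi/2)$, $\zeta=e^{2\mathrm i\vartheta}$ and $x=(1-\zeta)/\beta$. The equation $Kv=\mathrm i\tan\vartheta\,Qv$ is equivalent to $(T_\beta-\zeta T_\beta^{\mathsf T})v=0$, that is,

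$$xv_i+\sum_{j<i}v_j-\zeta\sum_{j>i}v_j=0\quad\text{for all }i .$$

Subtracting consecutive equations gives

$$v_{i+1}=\frac{x-1}{x+\zeta}v_i=e^{-2\mathrm i\phi}v_i,\qquad \phi=\arctan\Big(\frac\beta{2-\beta}\cot\vartheta\Big).$$

For $v\ne0$, the first equation then reads $\zeta e^{-2\mathrm i\tau\phi}=-1$, or $\tau\phi-\vartheta\in\frac\pi2+\pi\mathbb Z$. The function $\tau\phi-\vartheta$ decreases from $\tau\pi/2$ to $-\pi/2$. So the largest solution is $\theta_\beta$, which proves the norm formula.

Let $\xi$ be the conjugate of this eigenvector, scaled so that $\xi^*Q\xi=\cos\theta_\beta$. Then $t^*\xi=\xi^*(Q-K)\xi=e^{\mathrm i\theta_\beta}$. The entries of $\xi$ have equal modulus, $\|\xi\|^2\le2\beta$, and $|t_i|\le(\beta^{-1}+\tau)|\xi_1|\le2|\xi_1|/\beta$.

Finally, $\tan\theta_\beta=\frac\beta{2-\beta}\cot\phi$ with $\phi=(\frac\pi2+\theta_\beta)/\tau$. From $\cot\phi\le1/\phi$ we get

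$$(\tfrac\pi2+\theta_\beta)\tan\theta_\beta\le\tfrac{\beta\tau}{2-\beta}<\tfrac12,$$

which gives both upper bounds. Hence $\tau\phi\le1.84$ and $\cot\phi\ge\cos\phi/\phi\ge0.6/\phi$, which gives the lower bound. The expansion follows from $\phi=(1+O(\beta\tau))\frac\pi{2\tau}$. ∎

**Proof of Lemma A.2.2.** Take $\beta=\alpha$ and fix a client, with $f=\eta F_k$. Let $x^0=w,\dots,x^\tau$ be its local iterates and $d^i=\nabla f(x^{i-1})$, so that $x^{i-1}=w-(Ed)^i$. Primes refer to $w'$, and $e=d'-d$. Smoothness and convexity give

$$\sum_i\big(f(x'^{\,i-1})-f(x^{i-1})\big)\ge\Big\langle\sum_id^i,w'-w\Big\rangle-\langle d,Ee\rangle+\frac{\|e\|^2}{2\alpha}.$$

Substitute the identity

$$\langle d,Ee\rangle=\langle d,Kd'\rangle+\tfrac12\big(\langle d',Ed'\rangle-\langle d,Ed\rangle-\langle e,Ee\rangle\big).$$

Now let $d$ collect all clients. Define $\Psi$, $[d,d']$ and $|e|^2$ as the client averages of

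$$\sum_if(x^{i-1})+\tfrac12\langle d,Ed\rangle,\qquad\langle d,Kd'\rangle,\qquad\langle e,Qe\rangle .$$

This gives (5), and Lemma A.2.1 bounds the form. Replacing $d$ by $d-d(\bar w)$ and $\Psi$ by $\Psi-[d,d(\bar w)]$ preserves (5).

Adding (5) to its version with $w,w'$ exchanged gives the right inequality in (6). The left one follows from Cauchy–Schwarz and Jensen's inequality, because $\mathbf 1^{\mathsf T}Q^{-1}\mathbf 1=b$. ∎

**Proof of Lemma A.2.3.** Write $g_j=g(w_j)$, $d_j=d(w_j)$, $e_j=d_{j+1}-d_j$ and $D_j=\langle g_j-g_{j+1},v_j\rangle$. Set $v_s=\Pi_ng_s$.

*Step 1: path length.* By (6), $|e_j|^2\le D_j$ and $D_0\le bX_n$. For $j\ge1$ we have $D_j=\langle v_j-v_{j+1},v_j\rangle$ and $\|v_j-v_{j+1}\|^2\le bD_j$. Therefore

$$(2-b)D_j\le\|v_j\|^2-\|v_{j+1}\|^2 .$$

Take $k$ consecutive projected rounds, renumbered $1,\dots,k$, and let $Y'=\sum\|v_j\|^2$ over them. Summation by parts gives $\sum jD_j\le Y'/(2-b)$. By Cauchy–Schwarz,

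$$\sum\|v_j\|\le\sqrt{kY'},\qquad\sum|e_j|\le\sqrt{H_kY'/(2-b)} .$$

For the first choice of $(\bar s,\mathcal L)$, take $k=s-1$. For the second, note that $w\mapsto w+\Pi_ng(w)$ is a $(1-m)$-contraction on $w_1+\operatorname{range}\Pi_n$. Hence $\|v_{j+1}\|\le(1-m)\|v_j\|$ for $j\ge1$. Over successive blocks of $J$ rounds, the values $\sqrt{Y'}$ therefore sum to at most $\sqrt{Y_n}/(1-e^{-1})\le2\sqrt{Y_n}$.

In both cases (7) follows, and Cauchy–Schwarz shows that $\ell=\sum_{j=0}^{s-1}|e_j|$ satisfies $\ell^2\le\mathcal LW_n$.

*Step 2: descent.* Since $\langle g_j,v_j\rangle=\|v_j\|^2$, inequalities (5) and (6) give

$$\Psi(w_j)-\Psi(w_{j+1})+[d_{j+1},d_j]\ge\|v_j\|^2-\sqrt b\,|e_j|\|v_j\|+\tfrac12|e_j|^2\ge(1-\tfrac b2)\|v_j\|^2 .$$

*Step 3: enclosed area.* The quantity $\sum_j[d_{j+1},d_j]-[d_s,d_0]$ is invariant under translation of the $d_j$. Translate so that $d_s=-d_0$, and parametrize the polygonal path by arc length as $u:[0,\ell]\to$ the space of $d$. The quantity equals $\int[\dot u,u]$. Wirtinger's inequality for antiperiodic functions gives $\int|u|^2\le(\ell/\pi)^2\int|\dot u|^2$. So the quantity is at most $\gamma\ell^2/\pi$. Summing Step 2 now proves (8). ∎

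**Proof of Lemma A.2.4.** Write $d_n=d(p_n)$ and $g_n=g(p_n)$. Let $\hat d,\hat g,\hat p$ be the Fourier series of $d_n,\ g_n,\ p_n-\bar w$, and integrate against normalized measure on the circle. We use the expansion

$$|1-e^{\mathrm it}|=\sum_{j\ge1}c_j|1-e^{\mathrm ijt}|^2,\qquad c_j=\frac4{\pi(4j^2-1)}>0 .$$

Antisymmetry, Parseval's identity and $|\sin t|\le|1-e^{\mathrm it}|$ give

$$\sum_n[d_{n+1},d_n]=\tfrac12\sum_n[d_{n+1}-d_{n-1},d_n]\le\gamma\int|1-e^{\mathrm it}|\,|\hat d|^2=\gamma\sum_jc_j\sum_n|d_{n+j}-d_n|^2 .$$

By (6), this is at most

$$\gamma\sum_jc_j\sum_n\langle g_n-g_{n+j},p_{n+j}-p_n\rangle=-\gamma\int|1-e^{\mathrm it}|\operatorname{Re}\langle\hat g,\hat p\rangle .$$

Cauchy–Schwarz finishes the proof. ∎

### A.4 PROOF OF THEOREM 3.3.1

We close the trajectory into a loop through $\bar w$. Fix $n_0$ and replace $\Pi_n$ by $I$ for $n\ge n_0$. For $n\ge1$, put $p_{-n}=\Phi^n(p_0)$. Let $X,Y,W$ be the sums of $X_n,Y_n,W_n$ over $n\ge0$, all of which are finite. Set

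$$B=\sum_{n\ge0}\|g(\Phi^n(p_0))\|^2\le X_0/m .$$

For $n<0$, inequality (5) bounds the left side of (8) below by $-\|g(p_{n+1})\|^2$. Sum over all $n\in\mathbb Z$. The $\Psi$ terms cancel, so Lemma A.2.4 and (7) give

$$\Big(1-\frac b2-\frac{\gamma\mathcal L}\pi\Big)W\le B+\gamma\sqrt{X+B}\,\Big(\sqrt{X+B}+\sqrt{(\bar s-1)Y}\Big). \tag{9}$$

Define $\chi'=1-\frac b2-\gamma\big(\frac{1+\sqrt{\bar s}}2+\frac{\mathcal L}\pi\big)$.

- The first choice in Lemma A.2.3 gives $\chi'=\chi_s\ge1-O(a\sqrt s)$.
- The second gives $\chi'\ge1-O(a\sqrt J)\ge1-O(\sqrt{a\kappa})$, because $m\ge a/(2\kappa)$.

Under either hypothesis, we may therefore assume $\chi'\ge\chi>0$.

Apply $x^2+\sqrt{\bar s-1}\,xy\le\frac{1+\sqrt{\bar s}}2(x^2+y^2)$ to (9). Since $\gamma\frac{1+\sqrt{\bar s}}2<1$, we obtain $\chi W\le2B$. Letting $n_0\to\infty$ gives this bound for the original trajectory. Starting from any period $n$, we conclude that

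$$\sum_{k\ge n}W_k\le\frac{2}{\chi m}X_n\le\frac2{\chi m}W_n .$$

These tail sums thus shrink by a factor $1-\chi m/2$ per period. The stated bound follows from $m\|w-\bar w\|\le\|g(w)\|\le\|w-\bar w\|$. The other iterates of period $n$ lie within $\sqrt{sW_n}$ of $p_n$. ∎

### A.5 PROOF OF PROPOSITION 3.3.1

Put $\varepsilon=1-\lambda^2$. By Theorem 3.3.1, we may assume that $sa^2$ exceeds an absolute constant. Then $a=O(c\varepsilon)$. For small $c$, this gives $2a^2\le\varepsilon/2$ and $s-1\ge1/a$.

Rule (2) implies

$$X_n\le\operatorname{tr}\mathbf S_n\le\lambda^2\operatorname{tr}\mathbf S_{n-1}+\|\Pi_ng(p_n)\|^2 .$$

Sum over $n<n_0$, and then add the periods with $\Pi_n=I$ from Appendix A.4. We get $\sum_n\|\Pi_ng(p_n)\|^2\ge\varepsilon X-\operatorname{tr}\mathbf S_{-1}$.

Since $g$ is $a$-Lipschitz, $\|\Pi_ng(p_n)\|^2\le2\|v_1\|^2+2a^2X_n$. Also $\|v_{j+1}\|\ge(1-a)\|v_j\|$ for $j\ge1$, so $\|v_1\|^2\le3aY_n$. Therefore

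$$X\le(12aW+2\operatorname{tr}\mathbf S_{-1})/\varepsilon .$$

Use (9) with $\bar s=s$. For small $c$, its left side is at least $W/2$, because $\gamma\mathcal L=O(a\log\frac2a)$. Its right side is at most $B+\gamma\sqrt{s(X+B)(W+B)}$, and $\gamma\sqrt{12as/\varepsilon}\le\sqrt{3c}<\frac12$. So $W$ is bounded independently of $n_0$. Hence $W_n\to0$ and the iterates converge to $\bar w$. ∎

## B LOWER BOUNDS

### B.1 KEY LEMMAS

We identify $\mathbb C^J$ with $\mathbb R^{2J}$. The model is $w=(x,y)$, with $x\in\mathbb C^J$ and auxiliary coordinates $y$. An instance *realizes* a complex diagonal matrix $A$ on a set $\mathcal X$ if $g(x,0)=(-Ax,0)$ for all $x\in\mathcal X\cup\{0\}$.

**Lemma B.1.1 (Realization).** *Fix $0<\vartheta<\theta$. There are $\theta_0\in(0,\vartheta)$ and $\Xi>0$, depending only on $(\alpha,\tau,\vartheta)$, with the following property. Suppose $A(h)$ is diagonal and $A(h)/h\to\operatorname{diag}(z_j)$ as $h\downarrow0$, with $z_j\ne0$ and $|\arg z_j|\le\vartheta$. For all small $h$ and every countable $\mathcal X$, some two-client instance realizes $A(h)$ on $\mathcal X$, provided that either*

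*(i) $\mathcal X$ is bounded, or*

*(ii) every $x\in\mathcal X$ satisfies $\displaystyle\sum_{|\arg z_j|<\theta_0}|z_j||x_j|^2\ge\Xi\sum_{|\arg z_j|\ge\theta_0}|z_j||x_j|^2$.*

*In case (ii), both clients are minimized at $0$.*

**Lemma B.1.2 (Rotating orbits).** *Let $\Omega=\operatorname{diag}(\mathrm i\omega_j)$ with real $\omega_j$, let $\rho\ge0$, and let $\Pi$ be a real-linear orthogonal projector. Suppose $g^h\to g$ in $\mathbb C^J$ as $h\downarrow0$, and that the numbers*

$$z_j=-\frac{(\rho+\mathrm i\omega_j)\,g_j}{\big(g+(s-1)\Pi g\big)_j} \tag{10}$$

*are defined and nonzero. Put $U=e^{h\Omega}$. For small $h$, there is a diagonal $A(h)$ with $A(h)/h\to\operatorname{diag}(z_j)$ such that (1), with update $-Ax$ and $\Pi_n=U^n\Pi U^{-n}$, has the orbit*

$$p_n=e^{nh\rho}U^np_0,\qquad p_0=-A^{-1}g^h .$$

*Within a period, each coordinate changes by a relative amount $O(h)$.*

### B.2 PROOFS OF THE LEMMAS

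**Proof of Lemma B.1.1.** We first design a different quadratic for each local step, then join them into one convex loss. Choose $\beta<\beta'<\alpha$ with $\theta_\beta>\vartheta$. Local step $i$ will be a unit gradient step on $q_i+\frac\nu2\|w\|^2$, started from $y=0$, where $0<\nu\le\alpha-\beta'$. Each $q_i$ is a sum of blocks on disjoint coordinates.

*Step 1: wide blocks.* For $x,y_+,y_-\in\mathbb C$, $h_\pm\ge0$ and $t$ from Lemma A.2.1, take

$$\tfrac\beta2\big|y_+-\sqrt{h_+}\,t_ix\big|^2+\tfrac\beta2\big|y_--\sqrt{h_-}\,\bar t_ix\big|^2 .$$

This is convex, with smoothness at most $\beta+8(h_++h_-)/\tau$. The $\tau$ steps multiply $x$ by $1-A$, where $A$ is a polynomial in $(h_+,h_-,\nu)$. We claim that, for $\varsigma=\tau\nu+h_++h_-$ below an absolute constant,

$$A=\tau\nu+h_+e^{\mathrm i\theta_\beta}+h_-e^{-\mathrm i\theta_\beta}+O(\varsigma^2), \tag{11}$$

with an absolute implied constant.

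Take $x^0=1$, write $y_+=\sqrt{h_+}\,u$, and put $\delta_i=\beta(t_ix^{i-1}-u^{i-1})$. Define $\delta_i^-$ likewise with $\bar t_i$. The steps are

$$u^i=(1-\nu)u^{i-1}+\delta_i,\qquad x^i=(1-\nu)x^{i-1}-h_+\bar t_i\delta_i-h_-t_i\delta_i^- .$$

Thus $T'\delta=(t_ix^{i-1})_i$ for a matrix $T'$ with $\|T'-T_\beta\|\le\nu\tau^2\le\nu\tau/\beta$. Let $r_*=\max_i|x^i-1|$. Since $\|T_\beta^{-1}\|\le2\beta$, $\|t\|^2\le8/\beta$ and $\|\xi\|^2\le2\beta$,

$$\|\delta-\xi\|+\|\delta^--\bar\xi\|=O\big(\sqrt\beta\,(r_*+\tau\nu)\big).$$

Summing the recursion for $x$ gives $r_*=O(\varsigma(1+r_*))$, so $r_*=O(\varsigma)$. Summing it again and using $t^*\xi=e^{\mathrm i\theta_\beta}$ gives (11).

*Step 2: narrow blocks.* For $x,y\in\mathbb C$, take

$$\tfrac\beta4\Big(\big|y-\sqrt{h'}\,k_ix\big|^2+h'|x|^2\Big),\qquad k_1=1+\mathrm i\varepsilon,\quad k_i=1\ \ (i>1).$$

This is convex, with smoothness $\beta/2+O(h')$. Put $r=1-\beta/2$. Setting $y=\sqrt{h'}u$ and solving the recursion at $h'=\nu=0$ gives $A=h'\Upsilon(\varepsilon)+O(h'^2+\nu)$, where

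$$\Upsilon(\varepsilon)=\tfrac\beta2\Big(\sum_{i=1}^\tau(1+r^{i-1})+\varepsilon^2-\mathrm i\varepsilon(1-r^{\tau-1})\Big).$$

Here $\Upsilon(0)>0$ and $\operatorname{Im}\Upsilon'(0)\ne0$. For small $\varepsilon_0$, the map $(h',\varepsilon)\mapsto h'\Upsilon(\varepsilon)$ is therefore a local diffeomorphism on $\{h'>0,\ |\varepsilon|<\varepsilon_0\}$. Its image contains a sector $|\arg z|<\theta_0$.

*Step 3: matching $A(h)$.* Set $\nu=h^2$. In case (i), use wide blocks for all coordinates. In case (ii), use narrow blocks where $|\arg z_j|<\theta_0$ and wide blocks elsewhere. Apply the implicit function theorem at $h=0$, in the variables $h_\pm/h$ or $(h'/h,\varepsilon)$. It gives parameters that produce exactly $A(h)$, with $h_++h_-$ or $h'$ of order $h|z_j|$. For small $h$, every $q_i$ is convex and $\beta'$-smooth.

*Step 4: interpolation.* Consider the local paths started from $\mathcal X\cup\{0\}$. For a point $v$ queried at step $i$ and a point $v'$ queried at step $l$, put

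$$I_{il}=q_l(v')-q_i(v)-\langle\nabla q_i(v),v'-v\rangle-\frac1{2\beta'}\|\nabla q_l(v')-\nabla q_i(v)\|^2 .$$

By Corollary 1 of Taylor et al. (2017), finitely many prescribed values and gradients belong to one convex $\beta'$-smooth function exactly when all these expressions are nonnegative. Arzelà–Ascoli extends this to countable data, since the finite interpolants share their value and gradient at one point.

We have $I_{ii}\ge0$, and $I_{il}$ is additive over blocks. Let $i\ne l$, and let $x,x'$ be the two starting values of a block's coordinate. Constants below depend only on $(\alpha,\tau,\vartheta)$.

- A wide block contributes at least $-C_1h|z_j|(|x|^2+|x'|^2)$. Indeed, with $\tilde h=h_++h_-$, its $y$-coordinates and $y$-gradients are $O(\tilde h^{1/2}|x|)$, and its $x$-gradient is $O(\tilde h|x|)$.

- A narrow block contributes $h'$ times a quadratic form in $(x,x')$ that depends continuously on $(h',\varepsilon,\nu)$. At $(0,0,0)$ this form is
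$$\tfrac\beta4|x-x'|^2+\tfrac\beta4\Big(1-\frac\beta{2\beta'}\Big)\big|r^{i-1}x-r^{l-1}x'\big|^2,$$
which is positive definite. For small $\varepsilon_0$ and $h$, the contribution is at least $c_1h|z_j|(|x|^2+|x'|^2)$.

In case (ii), the choice $\Xi=C_1/c_1$ therefore gives $I_{il}\ge0$.

In case (i), add a real auxiliary coordinate with the block $\frac\beta4(y-M)^2$ at every step. Its local iterates are $M\hat y^0<M\hat y^1<\cdots$, with $\hat y^i$ independent of $M>0$. It contributes at least $\frac\beta8M^2(\hat y^{i-1}-\hat y^{l-1})^2$, so $I_{il}\ge0$ for large $M$.

*Step 5: the clients.* Let $q$ be the interpolant, and set

$$\eta F_1=q+\tfrac\nu2\|w\|^2,\qquad F_2(x,y)=F_1(x,-y).$$

Both losses are $L$-smooth and $(\nu/\eta)$-strongly convex. Client 1 follows the designed path and client 2 follows its mirror image, so averaging returns $y$ to $0$. In case (ii), $\nabla q(0)=0$. In case (i), the two client gradients at $0$ cancel. ∎

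**Proof of Lemma B.1.2.** One period multiplies the update $-Ax$ by $(I-A\Pi)^{s-1}(I-A)$. Write $A=hZ$ with $Z$ diagonal. We need

$$h^{-1}\Big((I-hZ\Pi)^{s-1}(I-hZ)-e^{h(\rho+\Omega)}\Big)g^h=0 .$$

The left side extends smoothly in $(h,Z,g^h)$ to $h=0$, where it equals $-Z(g+(s-1)\Pi g)-(\rho+\Omega)g$. The implicit function theorem gives $Z\to\operatorname{diag}(z_j)$. Since $A$ commutes with $U$, later periods are rotated and scaled copies of the first. The coordinates of $p_0$ have order $1/h$, while each step of the first period is $O(1)$. ∎

### B.3 PROOF OF THEOREM 3.3.2

Put $\delta=s^{-1/2}$. The hypothesis says $2\arctan\delta<\theta$. Fix $\vartheta$ strictly between these two angles. Note that

$$\arg\frac{-\mathrm i(1-\mathrm i\delta)}{1-\mathrm is\delta}=\arg\frac{1-\mathrm i\delta}{s\delta+\mathrm i}=-2\arctan\delta . \tag{12}$$

Let $\iota>0$ be small and $k=(s-1)\delta/2$. Apply Lemma B.1.2 on $\mathbb C^2$ with

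$$\omega=(1,0),\qquad\rho=\iota^3,\qquad g^h=g=(1-\mathrm i\delta,\,-k\iota),$$

where $\Pi$ projects onto the real line through $(-\mathrm i,\iota)$. Then

$$\Pi g=\frac{\delta-k\iota^2}{1+\iota^2}(-\mathrm i,\iota),\qquad g+(s-1)\Pi g=\big(1-\mathrm is\delta+O(\iota^2),\ k\iota+O(\iota^3)\big).$$

By (10) and (12), $z_1$ has a nonzero limit as $\iota\to0$, and $|\arg z_1|<\vartheta$ for small $\iota$. The number $z_2=\iota^3(1+O(\iota^2))$ is real and positive. Along the whole orbit,

$$\frac{|z_2||x_2|^2}{|z_1||x_1|^2}\longrightarrow\frac{|z_1||g_2|^2}{|z_2||g_1|^2}\asymp\frac1\iota\qquad\text{uniformly as }h\to0 .$$

Choose $\iota$ small and then $h$ small. Lemma B.1.1(ii) realizes the orbit, which grows by $e^{h\rho}>1$ per period. The construction uses at most ten real coordinates. Any missing ones can be added as idle coordinates with loss $\frac\mu2y^2$. ∎

### B.4 PROOF OF THEOREM 3.3.3

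We construct a rotating solution of the streaming rule and then apply the two lemmas.

*Step 1: the subspace.* Write $R=2J-1$. For $\Delta\in(0,1)$, put $\omega_j=j+\Delta$ for $0\le j<J$. The integers $|k|<J$ strictly interlace the numbers $\pm\omega_j$, so

$$\frac{\prod_{|k|<J}(t-k)}{\prod_j(t^2-\omega_j^2)}=\sum_j\frac{\varpi_j\,t}{t^2-\omega_j^2},\qquad\varpi_j>0,\quad\sum_j\varpi_j=1 .$$

Let $\mathbf e=(\sqrt{\varpi_j})_j\in\mathbb C^J$, and let $\Pi$ project onto its real orthogonal complement $V$, which has dimension $R$. Let $\Omega_V$ be the compression of $\Omega$ to $V$, and put $u=\Omega\mathbf e\in V$.

Cramer's rule gives $\mathbf e^{\mathsf T}(\zeta-\Omega)^{-1}\mathbf e=\det(\zeta-\Omega_V)/\det(\zeta-\Omega)$, with $\Omega$ viewed as a real matrix. Hence $\Omega_V$ has eigenvalues $\mathrm ik$ for $|k|<J$. The vector $\mathbf e$ is cyclic for $\Omega$, so $u$ is cyclic for $\Omega_V$.

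*Step 2: the tracker.* Fix $\Lambda>0$. We seek a vector $g$ and a symmetric $\mathbf X$, positive definite on $V$ and with $\mathbf X\mathbf e=0$, such that

$$h^{-1}\big(e^{-2h\Lambda}U^{-1}\mathbf XU-\mathbf X\big)+gg^{\mathsf T}-\mathbf e\mathbf e^{\mathsf T}=0 . \tag{13}$$

This equation extends smoothly to $h=0$. There, splitting along $\mathbb R\mathbf e\oplus V$ shows that it holds if

$$g=\mathbf e-\mathbf Xu,\qquad-2\Lambda\mathbf X-\Omega_V\mathbf X+\mathbf X\Omega_V+\mathbf Xuu^{\mathsf T}\mathbf X=0 .$$

The second equation is solved on $V$ by

$$\mathbf X^{-1}=\int_0^\infty e^{-2\Lambda t}\,e^{t\Omega_V}uu^{\mathsf T}e^{-t\Omega_V}\,dt,$$

which is positive definite by cyclicity. The same equation shows that

$$\mathbf B:=-\Lambda-\Omega_V+\mathbf Xuu^{\mathsf T}=\mathbf X(\Lambda-\Omega_V)\mathbf X^{-1}. \tag{14}$$

A null vector $(\mathbf X',g')$ of the linearization of (13) satisfies $g'=-\mathbf X'u$ and $\mathbf B\mathbf X'+\mathbf X'\mathbf B^{\mathsf T}=0$. All eigenvalues of $\mathbf B$ have real part $\Lambda>0$, so this null vector is zero. The unknowns and the equations both have dimension $(R+1)(R+2)/2$. The implicit function theorem therefore gives solutions $(\mathbf X^h,g^h)\to(\mathbf X,g)$.

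For $0\le\rho\le\Lambda$, put

$$\lambda=e^{-h(\Lambda-\rho)},\qquad\mathbf S_n=h^{-1}e^{2nh\rho}U^n\mathbf X^hU^{-n}.$$

Then (13) reads $\lambda^2\mathbf S_{-1}+g^h(g^h)^{\mathsf T}=\mathbf S_0+\mathbf e\mathbf e^{\mathsf T}$. For small $h$, all nonzero eigenvalues of $\mathbf S_0$ exceed $1$, so truncation removes exactly $\mathbf e\mathbf e^{\mathsf T}$. Thus the samples $e^{nh\rho}U^ng^h$ make (2) produce $\Pi_n=U^n\Pi U^{-n}$.

*Step 3: the angles.* For $v\in V$ we have $\Omega v=\Omega_Vv-(u^{\mathsf T}v)\mathbf e$. Taking the $j$-th complex coordinate gives $v_j=-\mathbf e_j\,u^{\mathsf T}(\mathrm i\omega_j-\Omega_V)^{-1}v$, where $\Omega_V$ is complexified. By the matrix determinant lemma and (14),

$$\Theta_j:=\frac{g_j}{\mathbf e_j}=\frac{\det(\mathrm i\omega_j-\Omega_V+\mathbf Xuu^{\mathsf T})}{\det(\mathrm i\omega_j-\Omega_V)}=\prod_{|k|<J}\Big(1+\frac{2\Lambda}{\mathrm i(\omega_j-k)}\Big).$$

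Since $\Pi g=g-\mathbf e$, Eq. (10) becomes

$$z_j=-\frac{(\rho+\mathrm i\omega_j)\,\Theta_j}{1+s(\Theta_j-1)} .$$

Take $2\Lambda=\delta\Delta$ with $\delta=s^{-1/2}$. Then $\Theta_j\to1-\mathrm i\delta$ for every $j$ as $\Delta\to0$.

*Part (a).* Take $\rho=0$. By (12), every $|\arg z_j|<\theta$ for small $\Delta$. The orbit of Lemma B.1.2 is bounded and has constant $\|p_n\|>0$, so Lemma B.1.1(i) realizes it. As $h$ ranges over small positive values, $\lambda=e^{-h\Lambda}$ covers an interval $(\lambda_0,1)$.

*Part (b).* Take $\rho=\Lambda$, so that $\lambda=1$. Since $\rho/\omega_j\le\delta/2$, we have $|\arg z_j|<3\delta$ for small $\Delta$. Let $\theta_0$ correspond to $\vartheta=\theta/2$, and put $s_0=9/\theta_0^2$. For $s\ge s_0$, the right side of condition (ii) in Lemma B.1.1 is empty. That lemma realizes the exponentially growing orbit. ∎

### B.5 PROOF OF THEOREM 3.3.4

*Step 1: the instance.* Take $\beta=\alpha/2$, $\beta'=3\alpha/4$ and $\nu=\eta\mu$. Use one wide block, with $h_+=0$ and $h_-=h=c_0a^2$. Choose the absolute constant $c_0$ small, and then $C$ large.

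The block is then $\beta'$-smooth, $\nu\le\alpha/4$, and $\tau\nu=a/\kappa\le h$. By (11) and Lemma A.2.1, $A=\epsilon(1-\mathrm ik)$ with

$$0.9h\le\epsilon\le3h,\qquad a/50\le k\le\tfrac12,\qquad\epsilon\le k^2/100 .$$

Since $s\ge C^2/a^2$, we also have $q:=1-(1-\epsilon)^{s-1}\in[\frac12,1)$. Steps 4 and 5 of the proof of Lemma B.1.1, in case (i), realize $A$ on any bounded countable set with the given $L$ and $\mu$.

*Step 2: the orbit.* Let $\Pi_0$ project onto $\mathbb R\subset\mathbb C$. For $\delta\in[k/2,4k]$, start from the point whose update is $g=(\delta+\mathrm i)/(1-A)$. After the full round, the update is $\delta+\mathrm i$. After the projected rounds, it is

$$g^+=(1-q)\delta+\mathrm i(1+qk\delta).$$

Write $g^+/g=\varrho e^{\mathrm i\psi}$ and $\varphi=\arg g$. Since $0<\arg(1-A)\le k/100$, we have $0<\varphi<\varphi+\psi<\pi/2$. Projecting onto $e^{\mathrm in\psi}\mathbb R$ in period $n$ gives the orbit $p_n=(\varrho e^{\mathrm i\psi})^np_0$, where

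$$\varrho^2=|1-A|^2\Big(1+\frac{q\delta\,\big(2k-(2-q-qk^2)\delta\big)}{1+\delta^2}\Big).$$

*Step 3: the tracker.* Let $u=e^{-\mathrm i\psi}$ and $\sigma^2=|g|^2\sin2\varphi/\sin2\psi$. The real matrix $\sigma^2uu^{\mathsf T}+gg^{\mathsf T}$ is diagonal. Its first entry is $\cot\psi\cot\varphi>1$ times its second, and equals $G\sigma^2$, where

$$G=1+\frac{\sin\psi\,\cos(\varphi+\psi)}{\sin\varphi}>1 .$$

So if $\lambda^2G=\varrho^2$ and $\lambda^2\mathbf S_{-1}=\sigma^2uu^{\mathsf T}$, rule (2) generates exactly the projectors of Step 2.

*Step 4: choosing $\delta$.* At $\delta=4k$ we have $\varrho^2<1<G$. At $\delta=k/2$,

$$\varrho^2\ge(1-2\epsilon)(1+0.23k^2)\ge1+0.2k^2 .$$

There we also have $\psi\le\frac\pi2-\varphi\le0.51k$ and $\cos(\varphi+\psi)\le(1-q)\delta\le k/4$. Hence $G\le1+0.14k^2<\varrho^2$.

By continuity, one value of $\delta$ gives $\varrho=1$. This proves (a), with $\lambda=G^{-1/2}$.

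Another value gives $\varrho^2=G>1$, which corresponds to $\lambda=1$. Extend this orbit and its tracker to negative $n$ by the same formulas. Then $p_n\to0$ as $n\to-\infty$, and the run started at any such period reaches the same point $p_0\ne0$. This proves (b).

The first orbit and the periods $n\le0$ of the second form a bounded countable set, so one instance realizes both. ∎

## C FURTHER DISCUSSION

Theorems 3.3.3 and 3.3.4 choose the initial state, and we have not shown that a noiseless warm-up reaches it. A warm-up with bounded unbiased gradient noise can. With $Z\ge R$ warm-up rounds, prescribe the updates to be the columns of $\mathbf P\boldsymbol\Sigma$ followed by zeros, and start at $p_0$ minus their sum. Symmetric two-point noise in one client's last local step produces this sequence with probability at least $2^{-Z}$.

Our examples do not satisfy the subspace assumption of the `FLSS` paper, so they do not contradict its theorems. They show how far a guarantee can go without it. We have not determined the threshold of the streaming rule for even ranks, or whether Proposition 3.3.1 is tight for a fixed attenuation such as $\lambda=0.7$.
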